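# A Short Proof of Kamihigashi's Theorems on Necessity of Transversality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper derives the three deterministic and three stochastic theorems of Kamihigashi's "Necessity of Transversality Conditions for Stochastic Problems" from one elementary inequality. Suppose that, for all sufficiently small $\epsilon$ (uniformly in $t$), displacing a weakly maximal path by $\epsilon$ in a given direction costs at most $\epsilon b_t$ in period $t$. Suppose also that the partial sums $B_t$ of $\{b_t\}$ are bounded above. Then starting the displacement at date $s$ yields an immediate gain of at most $\epsilon(\limsup_T B_T-B_s)$. The proof uses the usual comparison path, but needs no auxiliary optimization problem, no feasibility check, and no limit in $\epsilon$. The six theorems follow under their original hypotheses or weaker ones. An example shows that the inequality can be an equality at every date.

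*Keywords:* Transversality condition, weak maximality, reduced-form model, stochastic optimization.

*JEL Classification Numbers:* C61, D90

## 1 Introduction

An optimal path of an infinite-horizon problem may violate the transversality condition (TVC) suggested by finite-horizon theory (Halkin, 1974). Hypotheses that exclude this were found by Weitzman (1973) and Michel (1990) for concave problems, and by Ekeland and Scheinkman (1986) without concavity. Zilcha (1976) and Takekuma (1992) carried Weitzman's result over to uncertainty under further restrictions.

Kamihigashi (2001b), hereafter K, unifies this literature in a model with arbitrary vector spaces of states and possibly discontinuous returns. He proves three theorems, each in a deterministic and a stochastic form. The first concerns concave problems, the second generalizes the TVCs of Weitzman and of Ekeland and Scheinkman, and the third is designed for homogeneous returns. A revised version appeared as Kamihigashi (2003), and the continuous-time theory is in Kamihigashi (2001a).

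Short proofs are known for special cases. Kamihigashi (2000) treats the result of Ekeland and Scheinkman, and Kamihigashi (2002) treats the differentiable concave model. Coşar and Green (2016) give a duality proof of necessity in an abstract linear space, which they describe as resembling that of Kamihigashi (2003).[^1]

K's proof first develops a theory of scalar problems, consisting of five assumptions, two lemmas, and two theorems. It then builds scalar problems from the given one and verifies the assumptions for them. This paper replaces that construction with Theorem 2.1 below, which is proved in a few lines in the original problem. Three changes make this possible.

First, infeasible transitions are assigned the return $-\infty$. The optimal path can then be compared with any sequence that has the same initial state. No feasibility check remains, and K's separate feasibility hypotheses disappear from the deterministic statements.

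Second, future losses are replaced by their bounds while the horizon is still finite. The resulting bound does not depend on the step size, so K's intermediate estimate by an iterated limit in step size and horizon is not needed. We obtain a TVC for difference quotients, uniformly over an interval of step sizes. It implies the TVC for lower and upper directional derivatives at once.

Third, the bound is expressed as the gap between a sequence and its own upper limit. Both forms of the TVC can then be read off from the definition of an upper limit.

The simplification lies in the route, and the underlying perturbation is not new. Following the optimal path to some date and displacing it thereafter is the method of Kamihigashi (2000, 2002) and K. Section 4 gives a model in which no other comparison is available. The observation on partial sums occurs within the proof of K's Lemma A.2, which K relates to Michel (1990, Proposition 1). The choices of loss bounds in our corollaries and the use of monotone convergence are also K's. Encoding constraints by infinite values is standard in convex analysis (Rockafellar, 1970). No result from these works is assumed below.

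Sections 2 and 3 state the deterministic and stochastic results. Each corollary has the same number as the theorem of K that it contains. Section 4 presents the example, and Section 5 concludes. The proofs are in Appendix A.

[^1]: The step-by-step comparison made here is with K, the version of April 27, 2001. We have not made such a comparison with Kamihigashi (2003) or Coşar and Green (2016).

## 2 The Deterministic Case

The problem is

$$
\text{“}\max_{\{x_t\}}\ \sum_{t=0}^\infty V_t(x_t,x_{t+1})\text{”}\quad\text{s.t.}\quad x_0=\bar x_0,\quad (x_t,x_{t+1})\in X_t\ \ (t\ge0).\tag{2.1}
$$

**Assumption 2.1.** The states at date $t$ lie in a real vector space $D_t$, with $\bar x_0\in D_0$, $X_t\subset D_t\times D_{t+1}$, and $V_t:X_t\to[-\infty,\infty)$.

A sequence satisfying the constraints in (2.1) is *feasible*. Optimality means weak maximality in the sense of Brock (1970).

**Assumption 2.2.** The path $\{x_t^*\}$ is optimal. That is, it is feasible, each $V_t^*=V_t(x_t^*,x_{t+1}^*)$ is finite,[^2] and every feasible $\{x_t\}$ satisfies

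$$
\liminf_{T\to\infty}\sum_{t=0}^T\,[V_t(x_t,x_{t+1})-V_t^*]\le0.\tag{2.2}
$$

[^2]: Finiteness is part of K's definition as well; see his footnote 8.

Both assumptions are in force throughout this section. Set $V_t=-\infty$ outside $X_t$. Then **(2.2) holds for every sequence of states starting at $\bar x_0$**, because the partial sums for an infeasible sequence are eventually $-\infty$.

Given directions $d_t\in D_t$ and a step size $\epsilon>0$, define

$$
G_t(\epsilon)=\frac{V_t(x_t^*,x_{t+1}^*+\epsilon d_{t+1})-V_t^*}{\epsilon}.\tag{2.3}
$$

Given real numbers $\{b_t\}_{t\ge1}$, put $B_T=\sum_{t=1}^Tb_t$, with $B_0=0$, and $B=\limsup_{T\to\infty}B_T$. We consider two conditions, of which the second is the stronger:

$$
B<\infty,\tag{2.4}
$$

$$
\lim_{T\to\infty}B_T\ \text{ exists in }[-\infty,\infty).\tag{2.5}
$$

**Theorem 2.1.** *Suppose that (2.4) holds and that, for some $\bar\epsilon>0$,*

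$$
V_t(x_t^*+\epsilon d_t,\ x_{t+1}^*+\epsilon d_{t+1})\ge V_t^*-\epsilon b_t\qquad(t\ge1,\ 0<\epsilon\le\bar\epsilon).\tag{2.6}
$$

*Let $Q_t=\sup_{0<\epsilon\le\bar\epsilon}G_t(\epsilon)$. Then*

$$
Q_s\le B-B_s\qquad(s\ge0).\tag{2.7}
$$

*Consequently,* (i) *$\liminf_{t\to\infty} Q_t\le0$, and* (ii) *under (2.5), $\limsup_{t\to\infty}Q_t\le0$.*

K states his TVCs in terms of the directional derivative

$$
V_{t,2}^*(d_{t+1})=\liminf_{\epsilon\downarrow0}G_t(\epsilon),\tag{2.8}
$$

which he writes as $V_{t,2}(x_t^*,x_{t+1}^*;d_{t+1})$. Clearly

$$
V_{t,2}^*(d_{t+1})\le Q_t.\tag{2.9}
$$

**Remark 2.1.** Inequality (2.9) remains true if the upper limit is used in (2.8). The same is therefore true of every corollary below.

**Corollary 2.1.** *Let each $X_t$ be convex and each $V_t$ concave. If $\{x_t\}$ is feasible and*

$$
\liminf_{T\to\infty}\sum_{t=0}^T\,[V_t(x_t,x_{t+1})-V_t^*]>-\infty,\tag{2.10}
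$$

*then $\liminf_{t\to\infty}V_{t,2}^*(x_{t+1}-x_{t+1}^*)\le0$.*

The other two results concern proportional changes in the optimal path. For $t\ge1$ and $\lambda\ne1$, let

$$
w_t(\lambda)=\frac{V_t^*-V_t(\lambda x_t^*,\lambda x_{t+1}^*)}{1-\lambda}.
$$

**Corollary 2.2.** *Suppose that, for some $\underline\lambda\in[0,1)$ and some real sequence $\{b_t\}$,*

$$
w_t(\lambda)\le b_t\qquad(t\ge1,\ \underline\lambda\le\lambda<1).\tag{2.11}
$$

(i) *Under (2.4), $\liminf_{t\to\infty}V_{t,2}^*(-x_{t+1}^*)\le0$.*

(ii) *Under (2.5), $\limsup_{t\to\infty}V_{t,2}^*(-x_{t+1}^*)\le0$.*

**Corollary 2.3.** *Suppose that, for some $\mu>1$, $\theta\ge0$, and $\underline\lambda\in[0,1)$,*

$$
V_0(x_0^*,\mu x_1^*)>-\infty,\qquad V_t(\mu x_t^*,\mu x_{t+1}^*)\ge V_t^*\quad(t\ge1),\tag{2.12}
$$

$$
w_t(\lambda)\le\theta w_t(\mu)\qquad(t\ge1,\ \underline\lambda\le\lambda<1).\tag{2.13}
$$

*Then $\limsup_{t\to\infty}V_{t,2}^*(-x_{t+1}^*)\le0$.*

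**Remark 2.2.** These corollaries contain K's Theorems 2.1–2.3 in full. Our two standing assumptions are his Assumptions 2.1–2.3. Our conditions (2.10), (2.11), and (2.13) follow from his (2.7), (2.11), and (2.16), respectively. Our (2.12) is his Assumption 2.5 at a single value of $\mu$. His condition (2.8) and Assumption 2.4 are not imposed: whatever feasibility the proof needs is already implied by the loss bounds.

## 3 The Stochastic Case

Fix a probability space $(\Omega,\mathcal F,P)$ with expectation $E$. The stochastic problem is (2.1) with the following data.

**Assumption 3.1.** For each $t$, $D_t$ is the space of all functions from $\Omega$ to a real vector space, with $\bar x_0\in D_0$ and $X_t\subset D_t\times D_{t+1}$.

**Assumption 3.2.** For $(y,z)\in X_t$, the function $v_t(y,z):\omega\mapsto v_t(y(\omega),z(\omega),\omega)$ is measurable with values in $[-\infty,\infty)$, and $V_t(y,z)=Ev_t(y,z)$ exists in $[-\infty,\infty)$.

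Information constraints, such as adaptedness to a filtration, may be included in $X_t$. This section maintains Assumptions 2.2, 3.1, and 3.2. Since they imply Assumption 2.1, all of Section 2 applies. In particular, Theorem 2.1 gives a TVC for expected difference quotients with no hypothesis on interchanging limits and expectations.

K's stochastic TVCs place the derivative inside the expectation. The random variable $v_t^*=v_t(x_t^*,x_{t+1}^*)$ is integrable because $V_t^*$ is finite. Whenever $(x_t^*,x_{t+1}^*+\epsilon d_{t+1})\in X_t$ for all small $\epsilon>0$, we may therefore define, almost surely,

$$
g_t(\epsilon)=\frac{v_t(x_t^*,x_{t+1}^*+\epsilon d_{t+1})-v_t^*}{\epsilon},\qquad v_{t,2}^*(d_{t+1})=\liminf_{\epsilon\downarrow0}g_t(\epsilon).\tag{3.1}
$$

**Corollary 3.1.** *Let each $X_t$ be convex and each $v_t(\cdot,\cdot,\omega)$ concave. Let $\{x_t\}$ be a feasible path satisfying (2.10), and put $d_t=x_t-x_t^*$. Suppose that for each $t$ there is $\epsilon_t>0$ with*

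$$
V_t(x_t^*,x_{t+1}^*+\epsilon_td_{t+1})>-\infty.\tag{3.2}
$$

*Then $\liminf_{t\to\infty}Ev_{t,2}^*(x_{t+1}-x_{t+1}^*)\le0$.*

Condition (3.2) is K's (3.7). For the remaining two results, K assumes the following interchange inequality, and so do we.

**Assumption 3.3.** For each $t$, $(x_t^*,\lambda x_{t+1}^*)\in X_t$ for all $\lambda<1$ close to $1$, and the expectation below exists and satisfies

$$
Ev_{t,2}^*(-x_{t+1}^*)\le V_{t,2}^*(-x_{t+1}^*).\tag{3.3}
$$

Inequality (3.3) is K's Assumption 3.3. The first clause is part of his Assumption 2.4 and serves only to define the left side.

**Corollary 3.2.** *Suppose Assumption 3.3 and (2.11) hold.*

(i) *Under (2.4), $\liminf_{t\to\infty}Ev_{t,2}^*(-x_{t+1}^*)\le0$.*

(ii) *Under (2.5), $\limsup_{t\to\infty}Ev_{t,2}^*(-x_{t+1}^*)\le0$.*

**Corollary 3.3.** *If Assumption 3.3, (2.12), and (2.13) hold, then $\limsup_{t\to\infty}Ev_{t,2}^*(-x_{t+1}^*)\le0$.*

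**Remark 3.1.** The proofs are unchanged if upper limits are used in (2.8) and (3.1), with Assumption 3.3 read accordingly.

## 4 An Example

Take any real sequence $\{b_t\}_{t\ge1}$ for which $B$ is finite, and put $b_0=0$. Let $D_t=\mathbb R$ and $\bar x_0=1$. Let $X_t$ consist of the pairs $(1,\lambda)$ and $(\lambda,\lambda)$ with $0\le\lambda\le1$, and set

$$
V_t(1,\lambda)=(1-\lambda)(B-B_t),\qquad V_t(\lambda,\lambda)=-(1-\lambda)b_t.\tag{4.1}
$$

**Proposition 4.1.** *In this model the path $x_t^*\equiv1$ is optimal. With $d_t=-1$ and $\bar\epsilon=1$, condition (2.6) holds, and $V_{t,2}^*(-1)=Q_t=B-B_t$ for every $t$.*

Thus (2.7) cannot be improved for any sequence $\{b_t\}$ with $B$ finite. If $\{B_t\}$ does not converge, then $\limsup_tQ_t>0$ in this model, so (2.5) cannot be dropped from conclusion (ii).

The model also satisfies the hypotheses of K's Theorem 2.2(i). Its only feasible paths other than $\{x_t^*\}$ are those that switch once to a fixed multiple of $\{x_t^*\}$. At this level of generality, then, optimality supplies no comparisons beyond those used in our proof.

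## 5 Concluding Remarks

K's six theorems all come from inequality (2.7). They differ in the source of the loss bounds $b_t$: concavity supplies them in the first theorem, they are assumed in the second, and optimality against an upward shift makes them summable in the third. Probability enters only when the derivative is moved inside the expectation, and this is done one date at a time.

## A Proofs

### A.1 Proof of Theorem 2.1

Fix $s\ge0$ and $\epsilon\in(0,\bar\epsilon]$, and consider the sequence

$$
x_0^*,\ \dots,\ x_s^*,\ \ x_{s+1}^*+\epsilon d_{s+1},\ \ x_{s+2}^*+\epsilon d_{s+2},\ \dots
$$

By (2.6), its sum in (2.2) is at least $\epsilon\,[G_s(\epsilon)+B_s-B_T]$ for every $T>s$. Hence (2.2) gives $G_s(\epsilon)\le B-B_s$, an inequality that is trivial if $G_s(\epsilon)=-\infty$. This proves (2.7).

If $B=-\infty$, every $Q_s$ is $-\infty$. Otherwise $B-B_s$ tends to zero along a subsequence, by the definition of $B$, and along the whole sequence under (2.5). This proves (i) and (ii). ∎

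### A.2 Proof of Corollary 2.1

Take $d_t=x_t-x_t^*$ and $b_t=V_t^*-V_t(x_t,x_{t+1})$. By (2.10), every $V_t(x_t,x_{t+1})$ is finite and (2.4) holds. Concavity gives (2.6) with $\bar\epsilon=1$. Apply Theorem 2.1(i) and (2.9). ∎

### A.3 Proof of Corollary 2.2

With $d_t=-x_t^*$, $\epsilon=1-\lambda$, and $\bar\epsilon=1-\underline\lambda$, condition (2.11) is (2.6). Apply Theorem 2.1 and (2.9). ∎

### A.4 Proof of Corollary 2.3

By (2.12), each $w_t(\mu)$ is finite and nonnegative. Applying (2.2) to $x_0^*,\mu x_1^*,\mu x_2^*,\dots$ gives

$$
(\mu-1)\sum_{t=1}^\infty w_t(\mu)\le V_0^*-V_0(x_0^*,\mu x_1^*)<\infty.
$$

By this and (2.13), Corollary 2.2(ii) applies with $b_t=\theta w_t(\mu)$. ∎

### A.5 Proof of Corollary 3.1

Fix $t$. By (3.2) and the convexity of $X_t$, the quotient $g_t(\epsilon)$ is defined for $0<\epsilon\le\epsilon_t$, and $g_t(\epsilon_t)$ is integrable. By concavity, $g_t(\epsilon)$ increases almost surely as $\epsilon\downarrow0$. The monotone convergence theorem gives

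$$
Ev_{t,2}^*(d_{t+1})=\lim_{\epsilon\downarrow0}Eg_t(\epsilon)=\lim_{\epsilon\downarrow0}G_t(\epsilon)=V_{t,2}^*(d_{t+1}).
$$

Since $V_t=Ev_t$ is concave, Corollary 2.1 completes the proof. ∎

### A.6 Proof of Corollaries 3.2 and 3.3

Combine (3.3) with Corollaries 2.2 and 2.3, respectively. ∎

### A.7 Proof of Proposition 4.1

Here $V_t^*=0$. Any other feasible path equals $1$ through some date $s$ and a constant $\lambda<1$ afterward. For $T>s$, its sum in (2.2) is

$$
(1-\lambda)\,[(B-B_s)-(B_T-B_s)]=(1-\lambda)(B-B_T),
$$

which has lower limit zero. So $\{x_t^*\}$ is optimal. By (4.1), condition (2.6) holds with equality and $G_t(\epsilon)=B-B_t$ for all $\epsilon\in(0,1]$. ∎

## References

Brock, W.A., 1970, "On Existence of Weakly Maximal Programmes in a Multi-Sector Economy," *Review of Economic Studies* 37, 275–280.

Coşar, A.K., and E.J. Green, 2016, "Necessary and Sufficient Conditions for Dynamic Optimization," *Macroeconomic Dynamics* 20, 667–684.

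Ekeland, I., and J.A. Scheinkman, 1986, "Transversality Conditions for Some Infinite Horizon Discrete Time Optimization Problems," *Mathematics of Operations Research* 11, 216–229.

Halkin, H., 1974, "Necessary Conditions for Optimal Control Problems with Infinite Horizons," *Econometrica* 42, 267–272.

Kamihigashi, T., 2000, "A Simple Proof of Ekeland and Scheinkman's Result on the Necessity of a Transversality Condition," *Economic Theory* 15, 463–468.

Kamihigashi, T., 2001a, "Necessity of Transversality Conditions for Infinite Horizon Problems," *Econometrica* 69, 995–1012.

Kamihigashi, T., 2001b, "Necessity of Transversality Conditions for Stochastic Problems," manuscript, State University of New York at Stony Brook, version of April 27, 2001.

Kamihigashi, T., 2002, "A Simple Proof of the Necessity of the Transversality Condition," *Economic Theory* 20, 427–433.

Kamihigashi, T., 2003, "Necessity of Transversality Conditions for Stochastic Problems," *Journal of Economic Theory* 109, 140–149.

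Michel, P., 1990, "Some Clarifications on the Transversality Condition," *Econometrica* 58, 705–723.

Rockafellar, R.T., 1970, *Convex Analysis*. Princeton: Princeton University Press.

Takekuma, S., 1992, "Optimal Growth under Uncertainty: A Complete Characterization of Weakly Maximal Programs," *Hitotsubashi Journal of Economics* 33, 169–182.

Weitzman, M.L., 1973, "Duality Theory for Infinite Horizon Convex Models," *Management Science* 19, 783–789.

Zilcha, I., 1976, "Characterization by Prices of Optimal Programs under Uncertainty," *Journal of Mathematical Economics* 3, 173–181.
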